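\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Pa}{\mathcal{P}_{\alpha}}

\title{On the predictive value of dependence in stick-breaking processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stick-breaking priors can be built from independent, exchangeable or Markov length variables, and one would like to know what the more elaborate choices gain. We answer this question for species sampling. We measure a prior by its cumulative Kullback-Leibler prediction regret over $n$ observations, in the worst case among populations with a power-law tail bound of index $\alpha\in(0,1]$. With independent length variables, and with Gibbs-type priors of non-negative discount, the best possible order is $n^{\alpha}$. With exchangeable length variables there is a phase transition: the best order is $n^{\alpha/(1+2\alpha)}$, up to logarithms, for $\alpha\le1/2$, and exactly $n^{\alpha/(3-2\alpha)}$ for $\alpha>1/2$. Every Dirichlet-driven stick-breaking process attains these rates for all $\alpha$ at once. For $\alpha<1$ it therefore improves by a power of $n$ on the two processes that it interpolates, and on the Pitman-Yor process. Finally, a stationary Markov chain of length variables attains the unrestricted minimax exponent $\alpha/(1+2\alpha)$ for every $\alpha$. Thus exchangeability suffices for the optimal exponent if and only if $\alpha\le1/2$.
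\end{abstract}

\section{Introduction}

Much of Bayesian nonparametric modelling rests on stick-breaking. In the classical constructions the length variables are independent \citep{Seth,IJ}, while in the geometric process they are all equal \citep{FMW}. \citet{GM} connected these extremes through exchangeable length variables, and \citet{GLMP} developed the Markov case. Dependence makes both theory and computation harder, so it matters whether it lets a prior do something that simpler priors cannot.

\citet{PDM} posed this trade-off in terms of the Kullback-Leibler divergence. They coupled draws from the Dirichlet, geometric and Dirichlet-driven processes, and studied the divergence between the resulting weights. Their analysis suggests that, when the marginal parameter $\theta$ is small, these priors are too close for the extra dependence to be worthwhile. Such a comparison describes typical draws from a prior. Prediction also depends on the mass that the prior reserves for atypical weights, since the data may come from those.

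In this paper we compare priors through their predictions, and we determine the best performance available under each kind of dependence. The populations considered have frequencies that decay at least like $i^{-1/\alpha}$, with $\alpha=1$ standing for no restriction. Their worst-case cumulative regret has the following orders, where $*$ means that the upper and lower bounds differ by a factor $(\log n)^{4/3}$.

\begin{center}
\begin{tabular}{llll}
\hline
Length variables & $\alpha\le 1/2$ & $\alpha>1/2$ & Attained by\\
\hline
All equal & at least $n$ & at least $n$ & \\
Independent & $n^{\alpha}$ & $n^{\alpha}$ & Pitman-Yor process\\
Exchangeable & $n^{\alpha/(1+2\alpha)}\ *$ & $n^{\alpha/(3-2\alpha)}$ & Dirichlet-driven process\\
Markov, or arbitrary & $n^{\alpha/(1+2\alpha)}\ *$ & $n^{\alpha/(1+2\alpha)}\ *$ & the chain \eqref{chain}\\
\hline
\end{tabular}
\end{center}

The third row is our main result. Each lower bound covers every prior in its class, even one tuned to $n$ and $\alpha$, whereas the priors in the last column need no tuning. The geometric, Dirichlet, Dirichlet-driven and Markov priors can all be given the same $Be(1,\theta)$ marginals, so the differences among them are due to dependence alone.

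Our criterion is known in information theory as pattern redundancy \citep{OSZ}. Over all populations its minimax order is $n^{1/3}$ up to logarithms; see \citet{Shamir} and \citet{ADO,ADJOS}. The closest work on particular priors is that of \citet{SSW}, who studied the redundancy of the Ewens and Pitman-Yor partitions. Power-law classes for labelled data were treated by \citet{BGG}, and a related one-step regret by \citet{OS} and \citet{HNSW}. We borrow from this literature the ideas of quantising frequencies and of packing them on a square-root scale. We know of no earlier redundancy rates for priors with dependent length variables, nor of lower bounds for a whole dependence class.

Section~\ref{sec:pre} fixes the notation and gives a benchmark valid for all priors. Section~\ref{sec:ind} treats independent and fully dependent length variables, Section~\ref{sec:exch} the exchangeable case, and Section~\ref{sec:markov} the Markov case. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the supplementary material.

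\section{Preliminaries}\label{sec:pre}

\subsection{Stick-breaking processes}

Length variables $v_1,v_2,\ldots$ in $[0,1]$ define the weights $w_j=v_j\prod_{i<j}(1-v_i)$ and the species sampling process
\[
P=\sum_{j\ge1}w_j\delta_{z_j}+\Big(1-\sum_{j\ge1}w_j\Big)P_0,
\]
where the $z_j$ are iid from a diffuse $P_0$ and independent of the weights. Every species sampling process has this form, and we identify a prior with the law $Q$ of its length variables.

Put $\nu_0=Be(1,\theta)$. The Dirichlet process has $v_j$ iid from $\nu_0$. The Pitman-Yor process has independent $v_j\sim Be(1-\sigma,\theta+j\sigma)$, with $\sigma\in(0,1)$ and $\theta>-\sigma$ \citep{PY}. A geometric process has $v_j=v$ for all $j$, and we allow $v$ any distribution. The length variables are exchangeable when they are iid given a random probability measure $\nu$. The choice $\nu\sim\mathrm{DP}(\beta,\nu_0)$ gives the \emph{Dirichlet-driven} prior $Q_{\beta,\theta}$, which tends to a geometric process as $\beta\to0$ and to the Dirichlet process as $\beta\to\infty$ \citep{GM}.

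\subsection{Random partitions and Kullback-Leibler divergence}

A \emph{population} is a sequence $p=(p_1\ge p_2\ge\cdots\ge0)$ with sum at most one, the remaining mass being diffuse. The ties in a sample of size $n$ determine a partition $\Pi_n$ of $\{1,\ldots,n\}$, with $K_n$ blocks. Write $\Pro_p$ for its law under $p$, and $\Pro_Q=\E_Q(\Pro_w)$ for its marginal law under a prior. We study
\[
D_n(p,Q)=\KL(\Pro_p\|\Pro_Q).
\]
By the chain rule, $D_n(p,Q)$ is the expected excess logarithmic loss of the prediction rule of $Q$, summed over $n$ observations. The excess is relative to an oracle who knows $p$ but not which species has which frequency. It is also the divergence between the laws of the full samples when both models draw their locations from $P_0$.

Fix $L\ge1$. For $\alpha\in(0,1]$ define
\[
\tau_h(p)=1-\sum_{i\le h}p_i,\qquad
\Pa=\{p:\ \tau_h(p)\le Lh^{1-1/\alpha}\text{ for all }h\ge1\},
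\]
and
\[
R_n(\alpha,Q)=\sup_{p\in\Pa}D_n(p,Q).
\]
The class $\mathcal P_1$ contains all populations. On $\Pa$ we have $\E_p(K_n)=O(n^\alpha)$, as follows from $\E_p(K_n)\le h+n\tau_h$ with $h=\lceil n^\alpha\rceil$.

Throughout, $c$ and $C$ are positive constants whose values may change, and bounds are asserted for all sufficiently large $n$. In lower bounds, the constants and the threshold for $n$ depend only on $\alpha$. In upper bounds they may also depend on $L$ and on the parameters of the prior. Our benchmark is the following.

\begin{Lemma}\label{lem:minimax}
Every prior $Q$ satisfies $R_n(\alpha,Q)\ge cn^{\alpha/(1+2\alpha)}$.
\end{Lemma}

\section{Kullback-Leibler divergence for independent and fully dependent length variables}\label{sec:ind}

We begin with the two ends of the exchangeable family. Full dependence fails already on a population with two species.

\begin{Lemma}\label{lem:geo}
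If $Q$ is a geometric process and $p=(1/2,1/2)$, then
\[
D_n(p,Q)\ge\frac n2\log\frac{27}{16}-C\sqrt n .
\]
In particular, $R_n(\alpha,Q)\ge cn$ for every $\alpha$.
\end{Lemma}

Independence leaves much more freedom, since each length variable may have its own distribution. In practice one also places hyperpriors on $\sigma$ and $\theta$, which destroys independence. To cover this, recall that a prior is of Gibbs type with discount $\sigma$ if a partition with block sizes $n_1,\ldots,n_k$ has probability $V_{n,k}\prod_i(1-\sigma)^{(n_i-1)}$ \citep{GP06}. Here $x^{(m)}$ is the rising factorial.

\begin{Theo}\label{thm:ind}
Let $\alpha\in(0,1]$. Then $R_n(\alpha,Q)\ge cn^{\alpha}$ in each of the following cases:
\begin{itemize}
\item[(a)] the length variables are independent, with arbitrary distributions;
\item[(b)] $Q$ is any mixture of Gibbs-type priors with discounts in $[0,1)$.
\end{itemize}
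Conversely, every Pitman-Yor process satisfies $R_n(\alpha,Q)\le Cn^{\alpha}$.
\end{Theo}

In the worst case, then, these priors lose a fixed amount of information for each species observed. For (a), the reason is that independent length variables offer different stick sizes in an essentially predetermined order. The proof exhibits three populations that cannot all be served by one such order.

\section{Kullback-Leibler divergence for exchangeable length variables}\label{sec:exch}

The exponent that governs the exchangeable class is
\[
\gamma(\alpha)=\max\Big\{\frac{\alpha}{1+2\alpha},\frac{\alpha}{3-2\alpha}\Big\}.
\]
The second term is the larger one exactly when $\alpha>1/2$. Note that $\gamma(\alpha)<\alpha$ for $\alpha<1$, and that $\gamma(1)=1$.

\subsection{General exchangeable length variables}

\begin{Theo}\label{thm:low}
Let $\alpha\in(0,1]$. Every prior $Q$ with exchangeable length variables satisfies
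\[
R_n(\alpha,Q)\ge cn^{\gamma(\alpha)}.
\]
If $\alpha<1$, there are moreover a single $p\in\Pa$ and a sequence $n_k\to\infty$ such that $D_{n_k}(p,Q)\ge cn_k^{\alpha/(3-2\alpha)}$ for all such $Q$.
\end{Theo}

To see where the new exponent comes from, consider $M$ equally frequent species, each expected $J$ times in the sample. While their weights are broken off, the stick shrinks by a fraction at least $MJ/n$. Equal weights therefore call for length variables that drift upwards by that fraction, and conditionally iid variables have no drift. The data reveal the mismatch once $MJ/n$ exceeds the relative sampling error $J^{-1/2}$. The class $\Pa$ allows $J\approx nM^{-1/\alpha}$, so this happens for $M$ up to order $n^{\alpha/(3-2\alpha)}$. The proof shows that a fixed proportion of these species then costs a constant each, whatever the directing measure and the order of the species.

\subsection{Dirichlet-driven length variables}

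The next theorem shows that the Dirichlet-driven prior has the best exponent in the whole exchangeable class.

\begin{Theo}\label{thm:up}
For all $\beta,\theta>0$ and $\alpha\in(0,1]$,
\[
R_n(\alpha,Q_{\beta,\theta})\le
\begin{cases}
Cn^{\alpha/(1+2\alpha)}(\log n)^{4/3},&\alpha\le1/2,\\
Cn^{\alpha/(3-2\alpha)},&\alpha>1/2.
\end{cases}
\]
\end{Theo}

The proof breaks off the rare species first, while the stick is almost whole. Their length variables are then close to their weights, whichever order they come in. After rounding, these variables take few distinct values, and a P\'olya urn can imitate any exchangeable law on those values at a cost of order $\log n$ per value. For $\alpha>1/2$, the species of intermediate frequency have to be interleaved with the rare ones on a sequence of time scales. This gives the exact order.

The gain is also visible at a fixed population. Let $U_n$ be the missing mass, that is, the total frequency of the species absent from the sample. Let $\widehat U_n$ be the probability that the prediction rule assigns to a new species.

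\begin{Cor}\label{cor:mass}
Suppose that $\sum_ip_i=1$ and $p_i=i^{-1/\alpha+o(1)}$, with $\alpha\in(0,1)$. For all $\beta,\theta>0$, the prediction rule of $Q_{\beta,\theta}$ satisfies
\[
\frac{\E_p|\widehat U_n-U_n|}{\E_p(U_n)}\le n^{-(\alpha-\gamma(\alpha))/2+o(1)}\longrightarrow0 .
\]
For the Dirichlet process, in contrast, $\widehat U_n/\E_p(U_n)\to0$.
\end{Cor}

Under $Q_{\beta,\theta}$ the weights decay exponentially almost surely, and no parameter corresponds to $\alpha$. The prediction rule nevertheless adapts to a power law. The proof shows that it tracks the estimator of \citet{Good}.

\section{Kullback-Leibler divergence for Markov length variables}\label{sec:markov}

Since the obstruction in Theorem~\ref{thm:low} is the absence of drift, we look for dependence that lets the length variables change slowly. Take $v_1\sim Be(1,\theta)$ and
\begin{equation}\label{chain}
v_{j+1}\mid v_1,\ldots,v_j\ \sim\ (1-v_j)\,\delta_{v_j}+v_j\,Be(2,\theta).
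\end{equation}
This is a variant, with state-dependent holding probability, of the lazy Markov processes of \citet{GLMP}. As $Be(2,\theta)$ is the law $(\theta+1)v\,\nu_0(dv)$, the chain is reversible and stationary with marginal $\nu_0$. Its weights sum to one by their Theorem~2.1.

\begin{Theo}\label{thm:markov}
For all $\theta>0$ and $\alpha\in(0,1]$, the prior $Q$ defined by \eqref{chain} satisfies
\[
R_n(\alpha,Q)\le Cn^{\alpha/(1+2\alpha)}(\log n)^{4/3}.
\]
\end{Theo}

By Lemma~\ref{lem:minimax}, no prior has a smaller exponent. For $\alpha=1$ the exponent $1/3$ is the known minimax one, and the new point is that a stationary stick-breaking prior attains it, while every exchangeable one has at least linear regret.

\section{Discussion}\label{sec:disc}

These results give a predictive answer to the question of \citet{PDM}. Exchangeable dependence pays off by a power of $n$ for every $\alpha<1$, however small $\theta$ is. Any $\beta\in(0,\infty)$ obtains the full gain in the exponent, and both limits $\beta=0$ and $\beta=\infty$ lose it. Replacing the driving Dirichlet process by a richer random measure cannot improve the exponent. Leaving the exchangeable class improves it precisely when $\alpha>1/2$, and first-order Markov dependence is then enough.

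Our comparisons are asymptotic, with constants that depend on $\beta$ and $\theta$, so they are compatible with the closeness of typical prior draws. They also concern the worst case over a class, and a Pitman-Yor prior may well be preferable for populations resembling its own draws. The upper bounds pass to mixture models by data processing, relative to an oracle who knows the weights, but the lower bounds need not. We have not determined whether the factors $(\log n)^{4/3}$ are necessary for these priors, and we have not studied the cost of posterior computation.

\begin{thebibliography}{99}
\bibitem[Acharya et~al.(2012)]{ADO} Acharya, J., Das, H. and Orlitsky, A. (2012). Tight bounds on profile redundancy and distinguishability. \emph{Adv. Neural Inf. Process. Syst.} 25.
\bibitem[Acharya et~al.(2013)]{ADJOS} Acharya, J., Das, H., Jafarpour, A., Orlitsky, A. and Suresh, A.~T. (2013). Tight bounds for universal compression of large alphabets. \emph{IEEE Int. Symp. Inf. Theory}.
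\bibitem[Barron(1999)]{Barron} Barron, A.~R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}. Oxford University Press.
\bibitem[Boucheron et~al.(2009)]{BGG} Boucheron, S., Garivier, A. and Gassiat, E. (2009). Coding on countably infinite alphabets. \emph{IEEE Trans. Inf. Theory} 55.
\bibitem[Fuentes-Garc\'ia et~al.(2010)]{FMW} Fuentes-Garc\'ia, R., Mena, R.~H. and Walker, S.~G. (2010). A new Bayesian nonparametric mixture model. \emph{Comm. Statist. Simulation Comput.} 39.
\bibitem[Gil-Leyva et~al.(2026)]{GLMP} Gil-Leyva, M.~F., Lijoi, A., Mena, R.~H. and Pr\"unster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.
\bibitem[Gil-Leyva and Mena(2023)]{GM} Gil-Leyva, M.~F. and Mena, R.~H. (2023). Stick-breaking processes with exchangeable length variables. \emph{J. Amer. Statist. Assoc.} 118.
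\bibitem[Gnedin and Pitman(2005)]{GP05} Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. \emph{Ann. Probab.} 33.
\bibitem[Gnedin and Pitman(2006)]{GP06} Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138.
\bibitem[Good(1953)]{Good} Good, I.~J. (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40.
\bibitem[Han et~al.(2025)]{HNSW} Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.
\bibitem[Ishwaran and James(2001)]{IJ} Ishwaran, H. and James, L.~F. (2001). Gibbs sampling methods for stick-breaking priors. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem[Orlitsky et~al.(2004)]{OSZ} Orlitsky, A., Santhanam, N.~P. and Zhang, J. (2004). Universal compression of memoryless sources over unknown alphabets. \emph{IEEE Trans. Inf. Theory} 50.
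\bibitem[Orlitsky and Suresh(2015)]{OS} Orlitsky, A. and Suresh, A.~T. (2015). Competitive distribution estimation: why is Good-Turing good. \emph{Adv. Neural Inf. Process. Syst.} 28.
\bibitem[Perusqu\'ia et~al.(2023)]{PDM} Perusqu\'ia, J.~A., Diaz, M. and Mena, R.~H. (2023). On a divergence-based prior analysis of stick-breaking processes. arXiv:2308.11868.
\bibitem[Pitman and Yor(1997)]{PY} Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25.
\bibitem[Santhanam et~al.(2014)]{SSW} Santhanam, N.~P., Sarwate, A.~D. and Woo, J.~O. (2014). Redundancy of exchangeable estimators. arXiv:1407.5383.
\bibitem[Sethuraman(1994)]{Seth} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.
\bibitem[Shamir(2006)]{Shamir} Shamir, G.~I. (2006). Universal lossless compression with unknown alphabets: the average case. \emph{IEEE Trans. Inf. Theory} 52.
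\end{thebibliography}

\newpage
\section*{Supplementary material}
\appendix

\section{Auxiliary bounds on the divergence}\label{app:aux}

Write $d(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$ for the binary divergence.

\subsection{Tools for the lower bounds}

By data processing, any event $E$ with $\Pro_p(E)\ge1/2$ gives
\begin{equation}\label{test}
D_n(p,Q)\ge\tfrac12\log\frac1{\Pro_Q(E)}-\log2 .
\end{equation}

Let $p(M,J)$ be the population with $M$ atoms of mass $J/n$ and one atom carrying the rest. It belongs to $\Pa$ whenever
\begin{equation}\label{member}
J\le\tfrac12\,nM^{-1/\alpha}.
\end{equation}
Indeed, $\tau_h\le MJ/n\le h^{1-1/\alpha}/2$ for $1\le h\le M$, and $\tau_h=0$ afterwards.

For $J\ge196$ and $M\ge20$, put $I=[J-7\sqrt J,J+7\sqrt J]\subset[J/2,2J]$ and
\[
E(M,J)=\{\text{at least $0.9M$ block sizes lie in $I$, and at most $0.1M$ lie outside}\}.
\]
Under $p(M,J)$, the count of each of the $M$ equal atoms misses $I$ with probability at most $1/49$, by Chebyshev's inequality. By Markov's inequality, with probability at least $29/49$ there are at most $M/20$ misses, and then $E(M,J)$ occurs.

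We also use the sequential description of a stick-breaking sample. Start from $N_0=n$. Given all the length variables and the earlier steps, draw $b_j\sim\mathrm{Bin}(N_{j-1},v_j)$ and set $N_j=N_{j-1}-b_j$. The block sizes are the non-zero $b_j$, together with $\lim_jN_j$ singletons from the diffuse part.

\subsection{Tools for the upper bounds}

Call a population \emph{regular} if it has no diffuse part and has $A$ atoms, where $n\le A\le2n^2$, each of mass at least $1/(2n^2)$.

\begin{Lemma}\label{lem:reg}
For every $p$ there is a regular $p'$ such that $\tau_h(p')\le\tau_h(p)+2/n$ for all $h$, and $D_n(p,Q)\le2+e^2\{D_n(p',Q)+1\}$ for all $Q$.
\end{Lemma}

\begin{proof}
Let $\varepsilon=n^{-2}$. Keep the atoms larger than $\varepsilon$, and replace the remaining mass $a$ by $B=\lceil a/\varepsilon\rceil+n$ atoms of mass $\varepsilon$. The total mass is now some $Z\in[1,1+2/n]$. Dividing by $Z$ gives a regular $p'$. Before division the $i$th atom is at least $p_i$, which proves the bound on $\tau_h$.

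Expand $\Pro_p(\pi)$ according to which blocks fall on which kept atoms. If the other blocks have sizes $n_1,\ldots,n_k$, they contribute a factor at most $\prod_i(a\varepsilon^{n_i-1})$. The new atoms contribute $B(B-1)\cdots(B-k+1)\varepsilon^{\sum n_i}$, which is at least as large. Hence $\Pro_p\le Z^n\Pro_{p'}\le e^2\Pro_{p'}$, and
\[
D_n(p,Q)\le2+e^2\,\E_{p'}\big[\{\log(\Pro_{p'}/\Pro_Q)\}_+\big].
\]
Under $\Pro_{p'}$ the negative part of this logarithm has mean at most one, and the claim follows.
\end{proof}

To bound $R_n(\alpha,Q)$ from above, it therefore suffices to consider regular populations with
\begin{equation}\label{tail}
\tau_h\le Ch^{1-1/\alpha},\qquad 1\le h\le4n^\alpha .
\end{equation}

An ordering $\kappa$ of the atoms of a regular $p$ determines the residual masses and the exact lengths
\[
r_j=\sum_{i\ge j}p_{\kappa(i)},\qquad u_j=p_{\kappa(j)}/r_j,\qquad j\le A .
\]
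A \emph{scheme} is a random choice, among finitely many possibilities, of an ordering and of \emph{targets} $t_j\in[n^{-3},u_j]$. Its errors and its loss are
\[
e_j=\log(u_j/t_j),\qquad
\Lambda=\sum_{j:\,u_j\le1/2}p_{\kappa(j)}e_j^2+\sum_{j:\,u_j>1/2}p_{\kappa(j)}e_j .
\]

Divide $(0,1)$ into the cells $\Delta_l=[e^{-l/n},e^{-(l-1)/n})$, $l\ge1$. Give each $t>0$ the \emph{label} $l(t)=\lceil n\log(1/t)\rceil+1$, so that $\Delta_{l(t)}\subset[te^{-2/n},t)$ for $t\le1$. The cell of a target has length at least $cn^{-4}$, and hence probability at least $n^{-C}$ under any fixed beta law. Let $\ell=(l(t_1),\ldots,l(t_A))$, let $\mu$ be its law under the scheme, and put
\[
q(\ell)=Q(v_j\in\Delta_{\ell_j}\text{ for all }j\le A).
\]
The next lemma combines the resolvability argument of \citet{Barron} with the finite form of the identity in Theorem~1 of \citet{PDM}.

\begin{Lemma}\label{lem:scheme}
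For every regular $p$, every scheme and every $Q$,
\[
D_n(p,Q)\le\E\log\frac{\mu(\ell)}{q(\ell)}+12n\,\E(\Lambda)+C .
\]
\end{Lemma}

\begin{proof}
We may assume that $q(\ell)>0$ almost surely. Given the scheme, draw the length variables from $Q$ conditioned on the cells $\ell$, and let $w$ be their weights. For each partition $\pi$ we have $\Pro_Q(\pi)\ge\E\{\Pro_w(\pi)q(\ell)/\mu(\ell)\}$. Jensen's inequality gives
\[
D_n(p,Q)\le\E\log\frac{\mu(\ell)}{q(\ell)}+\E\,\KL(\Pro_p\|\Pro_w).
\]
By data processing, followed by an exchange of two finite sums,
\[
\frac1n\KL(\Pro_p\|\Pro_w)\le\sum_{j\le A}p_{\kappa(j)}\Big\{\log\frac{u_j}{v_j}+\sum_{i<j}\log\frac{1-u_i}{1-v_i}\Big\}=\sum_{j\le A}r_j\,d(u_j\|v_j).
\]
Let $v=ue^{-z}$ with $z\ge0$. Then $d(u\|v)\le uz$. If $u\le1/2$, we also have $d(u\|v)\le6uz^2$. For $z\ge1$ this follows from the first bound, and for $z\le1$ from $d(u\|v)\le(u-v)^2/\{v(1-v)\}$. Apply these bounds with $z\le e_j+2/n$, and use $r_ju_j=p_{\kappa(j)}$.
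\end{proof}

\section{Proofs of main results}

\subsection{Proofs of section 2}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Let $M=\lfloor cn^{\alpha/(1+2\alpha)}\rfloor$ and let $\omega$ be uniform on $\{0,1\}^M$. The population $p^\omega$ has atoms of mass $y_i/n$, where $\sqrt{y_i}=10(2i+\omega_i)$ for $i\le M$, and one further atom carrying the rest. For small $c$, the first $M$ masses sum to at most $900M^3/n\le M^{1-1/\alpha}/2$. Hence $p^\omega\in\Pa$.

Set $\widehat\omega_i=1$ if the square root of some block size lies in $(20i+5,20i+15)$, and $\widehat\omega_i=0$ otherwise. Say that atom $i$ \emph{strays} if its count $Y_i$ satisfies $|\sqrt{Y_i}-\sqrt{y_i}|\ge5$. This implies $|Y_i-y_i|\ge5\sqrt{y_i}$, so it has probability at most $1/25$. A straying atom accounts for at most two wrong coordinates of $\widehat\omega$, the further atom for at most one, and there are no other errors. The expected number of errors is thus at most $0.08M+1\le M/10$.

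By Fano's inequality in each coordinate and convexity, the mutual information of $\omega$ and $\Pi_n$ is at least $M\,d(0.1\|0.5)\ge M/3$. For every $Q$, the average of $D_n(p^\omega,Q)$ is at least this mutual information.
\end{proof}

\subsection{Proofs of section 3}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Under $p$, each partition $\pi$ with at most two blocks has probability $2^{1-n}$. Let $a$ be the smaller block size, with $a=0$ if there is one block. Geometric weights satisfy $w_iw_j\le v^2(1-v)\le4/27$ for $i\ne j$. Therefore $\Pro_Q(\pi)\le(4/27)^{a-1}$. The result follows from $\E_p(a)\ge(n-\sqrt n)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
We prove (a) in four steps, then (b), and then the upper bound.

\emph{Step 1: three populations.} Put $B=300$, and let $x$ be a sufficiently large absolute constant. For $r=1,2,3$ define
\[
J_r=xB^r,\qquad M_r=64mB^{3-r},\qquad I_r=[J_r/2,2J_r].
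\]
The product $s=M_rJ_r$ does not depend on $r$. Take $m=\lfloor cn^\alpha\rfloor$, with $c$ so small that each pair $(M_r,J_r)$ satisfies \eqref{member} and $n\ge100B^2s$.

Let $E_r$ be the event that there is a \emph{giant} block of size at least $n-2s$, that at least $M_r-m$ block sizes lie in $I_r$, and that at most $m+1$ lie outside $I_r$. Under $p(M_r,J_r)$, the expected number of small atoms whose count misses $I_r$ is at most $4M_r/J_r\le m/4$. The total count of the small atoms exceeds $2s$ with probability at most $1/s$. Hence $E_r$ has probability at least $1/2$. By \eqref{test}, it suffices to find an $r$ with $\Pro_Q(E_r)\le4e^{-m/2}$.

\emph{Step 2: block sizes reflect the length variables.} Put $y_j=N_{j-1}v_j$. Call step $j$ \emph{atypical} if $\max(b_j,y_j)\ge x$ and $b_j\notin[y_j/2,2y_j]$. This implies $|b_j-y_j|\ge\max(x,y_j)/2$. Given the length variables and the earlier steps, its probability is at most
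\[
\frac{4y_j}{\max(x,y_j)^2}\le\frac4x\min(y_j,1)\le\frac8x\{1-(1-v_j)^{N_{j-1}}\}.
\]
The expression in braces is the conditional probability that $b_j\ge1$. Consequently, multiplying by $2$ at each atypical step and by $1-8/x$ at each non-empty step defines a supermartingale.

On $E_r$ there are at most $4M_r+m+1\le320B^2m$ blocks. The probability that $E_r$ occurs with more than $m$ atypical steps is therefore at most
\[
2^{-m}(1-8/x)^{-320B^2m}\le e^{-m/2}.
\]

\emph{Step 3: a race.} For Borel sets $S$ and $S'$, say that $S$ \emph{beats} $S'$ if, for some $j$, at least $15m$ of $v_1,\ldots,v_j$ lie in $S$ and at most $3m$ lie in $S'$. We claim that
\begin{equation}\label{race}
Q(S\text{ beats }S')\,Q(S'\text{ beats }S)\le2e^{-3m/2}.
\end{equation}
Take independent copies $v$ and $v'$ of the sequence. Suppose that $S$ beats $S'$ in $v$ at time $j$, and that $S'$ beats $S$ in $v'$ at a time $j'\ge j$. Consider the indices $i$ at which exactly one of $v_i,v_i'$ lies in $S$. There are at least $12m$ of them up to time $j$, and among the first $12m$ at most $3m$ have $v_i'\in S$. Given the set of these indices, the choices between $v$ and $v'$ are independent fair coins, because the length variables are independent. Hoeffding's inequality bounds the probability by $e^{-3m/2}$. The case $j'<j$ is symmetric, which proves \eqref{race}.

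\emph{Step 4: each event forces a winner.} Put
\[
S_r=[J_r/(4n),\,8J_r/n],\qquad S_r'=[J_r/(8s),\,32J_r/s].
\]
Suppose that $E_r$ occurs with at most $m$ atypical steps, and let $k\ne r$.

Assume first that at least $M_r/4$ blocks with size in $I_r$ precede the giant block. Stop just before the giant block, so that $N_{j-1}\in[n/2,n]$ throughout. A typical step with $b_j\in I_r$ has $v_j\in S_r$, and there are at least $M_r/4-m\ge15m$ such steps. A typical step with $v_j\in S_k$ has $b_j\in[J_k/16,16J_k]$, which gives a block with size outside $I_r$. So at most $2m+1\le3m$ steps have $v_j\in S_k$, and $S_r$ beats $S_k$.

Otherwise, at least $M_r/2$ blocks with size in $I_r$ follow the giant block. Stop at the $(M_r/4)$th of them. Between the giant block and this time, $N_{j-1}\in[s/8,2s]$. In this range a typical step with $b_j\in I_r$ has $v_j\in S'_r$, and a typical step with $v_j\in S_k'$ has $b_j\in[J_k/128,128J_k]$, which is disjoint from $I_r$. Up to and including the giant block, a typical step with $v_j\in S_k'$ has $b_j\ge nJ_k/(32s)>2J_r$. The same count as before shows that $S'_r$ beats $S'_k$.

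Let $F_r$ be the event that $S_r$ beats both other sets $S_k$, and define $F'_r$ likewise. We have shown that
\[
\Pro_Q(E_r)\le e^{-m/2}+Q(F_r)+Q(F_r').
\]
By \eqref{race}, at most one $r$ has $Q(F_r)>\sqrt2e^{-3m/4}$, and the same holds for $F_r'$. Some $r\in\{1,2,3\}$ avoids both exceptions, and this proves (a).

\emph{Proof of (b).} Take $J=10^6$ and $M=\lfloor cn^\alpha\rfloor$ satisfying \eqref{member}. By \eqref{test}, it suffices to show that every Gibbs-type prior with $\sigma\in[0,1)$ gives $E(M,J)$ probability at most $e^{-M/2}$.

List the blocks in uniformly random order. Given their number $k$, the sizes have probability proportional to $\prod_ia_{n_i}$, where $a_j=(1-\sigma)^{(j-1)}/j!$. The sequence $(a_j)$ is log-convex, since $a_{j+1}/a_j=(j-\sigma)/(j+1)$ is increasing. Group consecutive blocks into $k'=\lfloor k/2\rfloor$ pairs, and condition also on the total of each pair. The splits are then independent. A pair with total $T$ splits as $(j,T-j)$ with probability proportional to $a_ja_{T-j}$, a symmetric convex function of $j\in\{1,\ldots,T-1\}$.

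The splits with both parts in $I$ form a central interval of at most $14\sqrt J+1$ points, which is empty unless $T\ge J$. Their probability is thus at most $(14\sqrt J+1)/(J-1)\le1/64$. On $E(M,J)$ we have $k'\ge0.4M$, and at least half of the pairs have both parts in $I$. The conditional probability of the latter is at most $2^{k'}64^{-k'/2}=4^{-k'}\le e^{-M/2}$.

\emph{The upper bound.} Let $\pi$ have block sizes $n_1,\ldots,n_k$. At least $n!/(k!\prod_in_i!)$ partitions share these sizes, so $\Pro_p(\pi)\le k!\prod_in_i!/n!$. For the Pitman-Yor process,
\[
\Pro_Q(\pi)=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)^{(n-1)}}\prod_{i=1}^k(1-\sigma)^{(n_i-1)}\ \ge\ n^{-C}c^k\,\frac{k!}{n!}\prod_{i=1}^k\frac{n_i!}{n_i^2}.
\]
Hence $D_n(p,Q)\le C\log n+C\,\E_p\sum_i\log(1+n_i)$. Put $h=\lceil n^\alpha\rceil$. By Jensen's inequality, the last expectation is at most $\sum_{i\le h}\log(1+np_i)+n\tau_h$. On $\Pa$ we have $p_i\le Ci^{-1/\alpha}$, because $ip_i/2\le\tau_{\lfloor i/2\rfloor}$. Thus $np_i\le C(h/i)^{1/\alpha}$, and both terms are $O(h)$.
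\end{proof}

\subsection{Proofs of section 4}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
In view of Lemma~\ref{lem:minimax}, only the exponent $\alpha/(3-2\alpha)$ needs proof. Take
\[
M=\lfloor cn^{\alpha/(3-2\alpha)}\rfloor,\qquad J=\tfrac12nM^{-1/\alpha}.
\]
Then \eqref{member} holds, and $nJ^{-3/2}/M=(8M^{(3-2\alpha)/\alpha}/n)^{1/2}$. For small $c$ and large $n$ we therefore have $J\ge196$ and
\begin{equation}\label{few}
1+\log_2n+128nJ^{-3/2}\le M/10 .
\end{equation}
We show that $E(M,J)$ has probability at most $e^{-M/20}$ when the length variables are iid from any fixed $\nu$. Integration over $\nu$ and \eqref{test} then give the first assertion. If $\nu=\delta_0$ the event is impossible, so assume otherwise.

Discard the empty steps. The number of unallocated observations is then a Markov chain, as in \citet{GP05}. From state $N\ge1$, the next block has its size in $I$ with probability $f(N)/g(N)$, where
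\[
f(N)=\int\Pro\{\mathrm{Bin}(N,v)\in I\}\,\nu(dv),\qquad g(N)=\int\Pro\{\mathrm{Bin}(N,v)\ge1\}\,\nu(dv).
\]
Call such a step a \emph{success}, and call $N$ \emph{favourable} if $f(N)>\frac34g(N)$.

\emph{Favourable states are sparse.} Suppose that $N/2\le N'\le N(1-16/\sqrt J)$. Let $X$ count the heads in $N$ tosses of a coin with bias $v$, and let $X'$ count those in the first $N'$ tosses. Given $X\in I$ and its value, $X'$ is hypergeometric with mean at most $J-9\sqrt J$ and variance at most $J/2$. By Chebyshev's inequality it lies in $I$ with probability at most $1/8$. Moreover, $\Pro(X'\ge1)\ge\frac12\Pro(X\ge1)$. Hence
\[
\Pro(X\in I)+\Pro(X'\in I)\le\tfrac98\Pro(X\ge1)\le\tfrac34\{\Pro(X\ge1)+\Pro(X'\ge1)\}.
\]
Integrating with respect to $\nu$ shows that $N$ and $N'$ are not both favourable.

It follows that the favourable states in $[2^k,2^{k+1})$ lie in an interval of length at most $2^{k+5}/\sqrt J$. A success lowers the state by at least $J/2$, so at most $1+2^{k+6}J^{-3/2}$ successes start from these states. Summing over $2^k\le n$ and using \eqref{few}, we find that at most $M/10$ successes start from favourable states.

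\emph{The other successes are costly.} Let $S$ and $F$ count the successes and failures from states that are not favourable. The process $(7/6)^S2^{-F}$ is a supermartingale, since $\frac34\cdot\frac76+\frac14\cdot\frac12=1$. On $E(M,J)$ it ends with $S\ge0.8M$ and $F\le0.1M$. The probability of $E(M,J)$ is therefore at most
\[
(6/7)^{0.8M}\,2^{0.1M}\le e^{-M/20}.
\]

\emph{A single population.} Let $\alpha<1$. Write $M_k,J_k$ for the above values at $n=n_k$, and put $a_k=M_kJ_k/n_k=M_k^{1-1/\alpha}/2$. Fix $\varepsilon\in(0,1/20]$ with $(1+\varepsilon)^{1/\alpha}\le2$. Let $n_k$ grow so quickly that
\[
1+\sum_{j<k}M_j\le\varepsilon M_k,\qquad\sum_{j>k}a_j\le\varepsilon\min(a_k,1/n_k).
\]
Let $p$ have a group of $M_k$ atoms of mass $J_k/n_k$ for each $k$, and one atom carrying the rest. Given $h$, take the first $k$ with $h\le1+\sum_{j\le k}M_j$. Then $h\le(1+\varepsilon)M_k$ and $\tau_h\le(1+\varepsilon)a_k\le h^{1-1/\alpha}$, so $p\in\Pa$.

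In a sample of size $n_k$, the later groups are absent with probability at least $1-\varepsilon$. The earlier groups and the extra atom give at most $M_k/20$ blocks. Thus $\Pro_p\{E(M_k,J_k)\}\ge29/49-\varepsilon\ge1/2$, and \eqref{test} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $p$ be regular and satisfy \eqref{tail}. Suppose that a label sequence $\ell$ produced by a scheme has $M$ distinct entries, with multiplicities $a_1,\ldots,a_M$. Let $x_1,\ldots,x_M\ge n^{-C}$ be the $\nu_0$-masses of their cells. The Dirichlet moment formula gives
\begin{equation}\label{urn}
q(\ell)=\frac{\prod_i(\beta x_i)^{(a_i)}}{\beta^{(A)}}\ge n^{-CM}\,\frac{\prod_ia_i!}{A!}.
\end{equation}
Here we used $y^{(a)}\ge y\,a!/A$ for $1\le a\le A$, and $\beta^{(A)}\le A!\,(A+1)^{\lceil\beta\rceil}$. Note that any exchangeable law gives $\ell$ probability at most $\prod_ia_i!/A!$.

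\emph{The case $\alpha=1$.} Order the atoms uniformly at random, and let the target of each be its mass rounded down to an integer power of $e$. The labels are exchangeable and $M\le C\log n$, so $\log(\mu/q)\le C(\log n)^2$. Also $e_j\le1+\log(1/r_j)$, whence $\Lambda\le\int_0^1(1-\log y)^2\,dy=5$. Lemma~\ref{lem:scheme} gives $D_n\le Cn$.

\emph{Scales for $\alpha<1$.} Put
\begin{equation}\label{scales}
h_0=\lceil n^{\alpha/(1+2\alpha)}\rceil,\qquad\eta=(\log n)^{2/3}/h_0 .
\end{equation}
Let $k_*\ge0$ be the least integer such that $h=2^{k_*}h_0\ge n^{\alpha/(3-2\alpha)}$, and put $\delta=h^{1-1/\alpha}$. We have $k_*=0$ unless $\alpha>1/2$. For large $n$, \eqref{tail} therefore gives
\begin{equation}\label{sizes}
\tau_{h_0}\le\tfrac13,\qquad n\tau_{h_0}\le Ch_0^3,\qquad n\delta^3\le h,\qquad\tau_{h2^{-k}}\le C2^k\delta\quad(0\le k\le k_*).
\end{equation}
Call atom $i$ \emph{large} if $i\le h_0$ and \emph{small} if $i>h$. The remaining atoms form the groups $G_k=\{i:h2^{-k}<i\le h2^{-k+1}\}$, $1\le k\le k_*$.

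\emph{The ordering.} Give the atoms $i>h_0$ independent times $T_i$. These are uniform on $(0,1)$ for small atoms and uniform on $(8^{-k},8^{-k+1})$ for $i\in G_k$. List these atoms by decreasing time, and append the large atoms in a fixed order. Write $r(i)$ and $u(i)=p_i/r(i)$ for the residual mass and the exact length at the position of atom $i$.

For $i>h_0$ we have $r(i)\ge2/3$ and $u(i)\le1/2$. If $T_i\in(8^{-k},8^{-k+1})$ for some $k\ge1$, then only atoms of index greater than $h2^{-\min(k,k_*)}$ precede $i$. By \eqref{sizes},
\begin{equation}\label{resid}
\log\{1/r(i)\}\le2\{1-r(i)\}\le C2^k\delta .
\end{equation}

\emph{The targets.} Let $\bar p_i$ be $p_i$ rounded down to the grid $\{e^{\eta j}:j\in\mathbb Z\}$. A large atom has target $u(i)$, which is not random. A small atom has target $\bar p_i$. An atom $i\in G_k$ has target $\bar p_ie^{m_i\delta_k}$, where
\[
\delta_k=\eta\lceil2^{-k}\delta/\eta\rceil,\qquad m_i=\big\lfloor\delta_k^{-1}\log\{1/r(i)\}\big\rfloor .
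\]
By \eqref{resid}, $0\le m_i\le B_k$ for a deterministic integer $B_k\le C4^k$. Every target lies in $[n^{-3},u(i)]$. The targets of the atoms $i>h_0$ all lie on the grid, so the number of distinct labels satisfies
\begin{equation}\label{labels}
M\le h_0+C\eta^{-1}\log n .
\end{equation}

\emph{The loss.} Large atoms have no error. The error of a small atom is at most $\eta+\log\{1/r(i)\}$. By \eqref{resid}, its mean square is at most
\[
2\eta^2+C\sum_{k\ge1}8^{-k}4^k\delta^2\le C(\eta^2+\delta^2).
\]
The small atoms have total mass $\tau_h\le C\delta$. An atom of $G_k$ has error at most $\eta+\delta_k\le2\eta+2^{-k}\delta$, and $G_k$ has total mass at most $C2^k\delta$. Summing and using \eqref{sizes},
\begin{equation}\label{loss}
n\,\E(\Lambda)\le Cn(\tau_{h_0}\eta^2+\delta^3)\le C\{h_0(\log n)^{4/3}+h\}.
\end{equation}

\emph{The prior cost.} The first $A'=A-h_0$ labels are a function of the variables $T_i$ and $m_i$, and the remaining labels are fixed. Consider a reference law under which all these variables are independent, with each $T_i$ uniform on $(0,1)$ and with $m_i$ uniform on $\{0,\ldots,B_k\}$ for $i\in G_k$. The actual law has a density with respect to the reference law, bounded by
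\[
\prod_{k=1}^{k_*}\{8^k(B_k+1)\}^{h2^{-k}}\le e^{Ch}.
\]
Under the reference law, the order of these atoms is uniform and independent of the labels attached to them. The first $A'$ labels are then exchangeable. If $a_i'\le a_i$ are their multiplicities, it follows that
\[
\mu(\ell)\le e^{Ch}\,\frac{\prod_ia_i'!}{A'!}\le e^{Ch}A^{h_0}\,\frac{\prod_ia_i!}{A!}.
\]
Together with \eqref{urn} and \eqref{labels}, this gives $\log\{\mu(\ell)/q(\ell)\}\le C\{h+h_0(\log n)^{4/3}\}$. By \eqref{loss} and Lemma~\ref{lem:scheme},
\[
D_n(p,Q_{\beta,\theta})\le C\{h+h_0(\log n)^{4/3}\}.
\]
For $\alpha\le1/2$ we have $h=h_0$. For $\alpha>1/2$ and large $n$ we have $h_0(\log n)^{4/3}\le h\le2n^{\alpha/(3-2\alpha)}$. Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Fix weights $w$ that sum to one, and let $|\lambda|\le1/2$. If $Y$ is Poisson with mean $y$, then
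\[
\E\big\{e^{\lambda y}\mathbf 1(Y=0)+(1-\lambda^Y)\mathbf 1(Y\ge1)\big\}=1 .
\]
Multiply this identity over the atoms in a sample of Poisson size with mean $n$, and apply Fatou's lemma. That size equals $n$ with probability at least $1/(e\sqrt n)$. For a sample of size $n$ with block sizes $n_i$, we conclude that
\begin{equation}\label{expo}
\E_w\Big\{e^{\lambda nU_n}\prod_i(1-\lambda^{n_i})\Big\}\le e\sqrt n .
\end{equation}
Under the prior, $\widehat U_n$ is the conditional mean of $U_n$ given $\Pi_n$. By Jensen's inequality, \eqref{expo} also holds under $\Pro_Q$ with $\widehat U_n$ in place of $U_n$.

Let $K_{n,1}$ be the number of singletons. We have $\sum_i\log(1-\lambda^{n_i})\ge-\lambda K_{n,1}-2\lambda^2K_n$. Using both signs of $\lambda$, we obtain for $0<\lambda\le1/2$
\[
\E_Q\exp\{\lambda|n\widehat U_n-K_{n,1}|-2\lambda^2K_n\}\le2e\sqrt n .
\]
The inequality $\E_p(Z)\le D_n(p,Q)+\log\E_Q(e^Z)$, valid for any function $Z$ of $\Pi_n$, now gives
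\[
\E_p|n\widehat U_n-K_{n,1}|\le\frac{D_n(p,Q)+\log(2e\sqrt n)}{\lambda}+2\lambda\E_p(K_n).
\]
Taking $w=p$ in \eqref{expo} gives the same bound for $\E_p|nU_n-K_{n,1}|$, without the term $D_n(p,Q)$.

For each $\alpha'\in(\alpha,1)$ we have $p\in\mathcal P_{\alpha'}$ for a suitable $L$. Apply Theorem~\ref{thm:up}, choose $\lambda=n^{(\gamma(\alpha')-\alpha')/2}$, and let $\alpha'$ decrease to $\alpha$. This yields
\[
n\,\E_p|\widehat U_n-U_n|\le n^{(\alpha+\gamma(\alpha))/2+o(1)}.
\]
On the other hand, $\E_p(U_n)\ge\frac14\sum_{i:\,p_i\le1/n}p_i\ge n^{\alpha-1-o(1)}$. This proves the first claim. It also proves the second, since the Dirichlet process has $\widehat U_n=\theta/(\theta+n)$.
\end{proof}

\subsection{Proofs of section 5}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $p$ be regular and satisfy \eqref{tail}. Take $h_0$ and $\eta$ from \eqref{scales}, so that $n\tau_{h_0}\le Ch_0^3$; this also holds for $\alpha=1$. We use a deterministic scheme with the atoms in decreasing order.

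Cut $\{1,\ldots,A\}$ into runs of consecutive indices wherever $\lfloor\eta^{-1}\log p_j\rfloor$ or $\lfloor\eta^{-1}\log r_j\rfloor$ changes. In addition, make every $j\le h_0$, and every $j$ with $u_j>1/2$, a run of its own. Both $p_j$ and $r_j$ are monotone and lie in $[1/(2n^2),1]$. There are $O(\log n)$ indices with $u_j>1/2$, since each at least halves the residual mass. The number of runs is therefore
\[
M\le C(h_0+\eta^{-1}\log n).
\]
Let $t_j$ be the smallest exact length in the run containing $j$. Then $e_j\le2\eta$, and $e_j=0$ on runs of length one. Hence $n\Lambda\le4n\tau_{h_0}\eta^2\le Ch_0(\log n)^{4/3}$.

The chain realises these labels if it starts in the first cell, holds its value within each run, and is redrawn into the required cell at the start of each later run. The start and each redraw have conditional probability at least $n^{-C}$. On this event $v_j\le u_j$, so the product of all the holding probabilities is at least
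\[
\prod_{j<A}(1-u_j)=r_A\ge\frac1{2n^2}.
\]
Thus $\log\{1/q(\ell)\}\le CM\log n\le Ch_0(\log n)^{4/3}$. Lemmas~\ref{lem:scheme} and~\ref{lem:reg} give the result.
\end{proof}

\end{document}
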